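# Diffusion Networks are Learnable from Steady States at Polynomial Rates Exactly When Edge Directions are Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for learning a nonlinear diffusion network from $n$ independent draws of its stationary distribution, without trajectories or interventions. Each variable decays linearly and is driven by an unknown bounded $s$-smooth function of at most $k$ others. Prior knowledge of the causal graph is described by an arbitrary family of candidate graphs, which may contain cycles. Only two rates occur. If the family allows at most one direction of influence between any two variables, the rate is $n^{-s/(2s+k+4)}$, and it is attained by solving one linear system. For every other family the rate is $(\log n)^{-1/2}$, and it is attained with no knowledge of the graph. Upper and lower bounds match up to constants in both cases. The polynomial rate comes from a geometric fact: when directions are known, the leading contributions of different variables to the stationarity equation lie in mutually orthogonal subspaces.

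## 1 Introduction

Learning a dynamical system usually requires watching it move. In some experiments, single-cell sequencing for example, measurement destroys the system, so each copy is seen only once. A common model for such data is a stationary diffusion: the observations are independent draws from the invariant law of

$$dX_t=b(X_t)\,dt+\sqrt2\,dW_t,\qquad X_t\in\mathbb R^d. \tag{1}$$

The drift $b$ is the causal mechanism, and there is an edge $j\to i$ when $b_i$ depends on $x_j$. Many drifts share an invariant law, so $b$ must be restricted before it can be estimated.

The simplest restriction is linearity, which gives the graphical Lyapunov models of Varando and Hansen (2020). Dettling et al. (2023) proved that a linear drift with a known graph is globally identifiable exactly when the graph has no cycle of length two.

Nonlinear drifts are less well understood. Lorch et al. (2024) fit them with neural networks. Schwank and Drton (2026a) proved nonparametric identifiability for a known acyclic graph and gave a consistent estimator, with error bounds that depend on the depth of a vertex in the graph. Schwank and Drton (2026b) studied feedback cycles, again for a completely known graph, and asked whether partial knowledge could suffice. To our knowledge, the optimal rate of estimation from a single steady state was not known, even for a known acyclic graph.

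We find this rate for drifts that consist of linear decay and bounded smooth interactions. Let $\mathfrak G$ be any family of candidate graphs, with largest in-degree $k\ge1$. Call it *oriented* if the edges $i\to j$ and $j\to i$ never both occur among its members. Our main result is that the minimax $L^2$ risk satisfies

$$\mathcal R_n(\mathfrak G)\asymp\begin{cases}n^{-s/(2s+k+4)}&\text{if $\mathfrak G$ is oriented,}\\ (\log n)^{-1/2}&\text{otherwise.}\end{cases} \tag{2}$$

The depth of the graph, cycles of length three or more, and uncertainty about which edges are present leave the rate unchanged. One pair of variables that may interact in either direction makes it logarithmic.

Section 2 defines the model and describes the geometry behind (2). Section 3 turns that geometry into two estimators, and Section 4 shows that both are optimal. Section 5 treats specific families and graph recovery, and Section 6 discusses limitations. Theorems 1 and 2 are proved where they are stated. The Appendix contains the remaining proofs.

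## 2 Oriented Networks Give Orthogonal Subspaces

We first show that the score of the stationary density is linear to leading order far from the origin. We then show that, on a large cube, this leading term separates the coordinates of the drift.

### 2.1 Notation and Scope

Graphs are directed, have vertex set $[d]=\{1,\dots,d\}$ with $d\ge2$, and have no self-loops. The parent set of $i$ in $G$ is $\mathrm{pa}_G(i)$. We write $|\cdot|$ for the Euclidean norm of a vector or array, $\|\cdot\|_1$ for the $\ell_1$ norm, $\mathbf e_i$ for the $i$th unit vector, and $\langle x\rangle=1+|x|$.

Fix $s>1$ and put $\ell=\lceil s\rceil$. The statement $\|g\|_{C^s}\le B$ means that the partial derivatives of $g$ of orders $0,\dots,\ell-1$ are bounded by $B$, and that those of order $\ell-1$ are Hölder with exponent $s-\ell+1$ and constant $B$.

We also fix $B>0$, numbers $0<\lambda_-<\lambda_+$, and a cube $Q=[-q,q]^d$ on which errors are measured. Positive constants $c,C$ depend only on $(d,s,B,\lambda_\pm,q)$ and may change from line to line. Statements about rates concern all sufficiently large $n$.

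### 2.2 A Probability Model for Steady States

**Definition 1 (Diffusion network).** Let $\mathfrak G$ be a family of graphs. The class $\Theta(\mathfrak G)$ consists of the drifts

$$b_i(x)=-\lambda_ix_i+g_i(x),\qquad \lambda_i\in[\lambda_-,\lambda_+],\quad \|g_i\|_{C^s}\le B,$$

for which there is a $G\in\mathfrak G$ such that every $g_i$ depends only on the coordinates in $\mathrm{pa}_G(i)$. We write $b=-\Lambda x+g$ with $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. When $\mathfrak G$ contains all graphs, the class is denoted $\Theta_{\rm all}$.

*Remark 1.* The decay rates, the interactions and the graph are all unknown. An edge of $G$ permits a dependence but does not force it. The bound $B$ need not be small, so the deterministic dynamics may oscillate or have several stable states. Examples include the continuous networks of Hopfield (1984) without self-connections. Independent noises with known unequal variances reduce to (1) by rescaling coordinates.

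**Definition 2 (Oriented family).** Let $P_i=\bigcup_{G\in\mathfrak G}\mathrm{pa}_G(i)$ be the set of possible parents of $i$. The family is *oriented* if there is no pair with $j\in P_i$ and $i\in P_j$. Its in-degree is $k=\max_{G\in\mathfrak G}\max_i|\mathrm{pa}_G(i)|$, which we assume is at least one.

Every $b\in\Theta_{\rm all}$ is Lipschitz and satisfies $x\cdot b(x)\le C-c|x|^2$. Hence (1) has a unique invariant law $\mathbb P_b$, and this law has a positive density $p$ solving $\Delta p=\mathrm{div}(bp)$ (Bogachev et al., 2015). Because $\partial_ig_i=0$, the equation reads

$$\Delta p-b\cdot\nabla p+(\mathrm{tr}\,\Lambda)\,p=0. \tag{3}$$

Its coefficients have Hölder continuous gradients, so $p\in C^3$ by elliptic regularity. For the stationary process indexed by $t\in\mathbb R$, variation of constants gives

$$X_0=Z+Y,\qquad Z=\sqrt2\int_{-\infty}^0e^{t\Lambda}dW_t\sim N(0,\Lambda^{-1}),\qquad Y=\int_{-\infty}^0e^{t\Lambda}g(X_t)\,dt. \tag{4}$$

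**Definition 3 (Minimax risk).** Given independent observations $X^{(1)},\dots,X^{(n)}\sim\mathbb P_b$, let

$$\mathcal R_n(\mathfrak G)=\inf_{\hat b}\sup_{b\in\Theta(\mathfrak G)}\mathbb E\,\|\hat b-b\|_{L^2(Q)}.$$

### 2.3 The Geometry of Steady States

Define $u(x)=\log p(x)+\tfrac12x^\top\Lambda x$, so that the score is $\nabla\log p=-\Lambda x+\nabla u$.

**Theorem 1 (The score is asymptotically linear).** *For every $b\in\Theta_{\rm all}$ and $x\in\mathbb R^d$,*

$$|u(x)|\le C\langle x\rangle,\qquad |\nabla u(x)|\le C\langle x\rangle^{2/3}.$$

*Moreover, $p$ and its derivatives of order at most three are bounded by $C$.*

*Proof.* We obtain a crude gradient bound, use it to bound $u$, and then improve it.

*Step 1.* Fix $x$. By (3), the positive function $\tilde p(y)=p(x+y/\langle x\rangle)$ solves

$$\Delta\tilde p-\langle x\rangle^{-1}b(x+y/\langle x\rangle)\cdot\nabla\tilde p+\langle x\rangle^{-2}(\mathrm{tr}\,\Lambda)\,\tilde p=0.$$

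On $|y|<4$ the coefficients have $C^{1,\alpha}$ norm at most $C$, where $\alpha=\min(s-1,1/2)$. Harnack's inequality gives $\sup_{|y|<1}\tilde p\le C\tilde p(0)$. The interior Schauder estimates bound the first three derivatives of $\tilde p$ at $0$ by $C\sup_{|y|<1}\tilde p$. (See Gilbarg and Trudinger, 2001, Theorem 8.20 and Chapter 6.) Therefore

$$|\nabla^jp(x)|\le C\langle x\rangle^jp(x),\qquad j=1,2,3. \tag{5}$$

In particular $|\nabla u|\le C\langle x\rangle$.

*Step 2.* In (4) we have $|Y|\le r:=\sqrt d\,B/\lambda_-$, and so

$$\Pr(|Z-x|\le1)\le\Pr(|X_0-x|\le1+r)\le\Pr(|Z-x|\le1+2r).$$

Both outer probabilities equal $\exp(-\tfrac12x^\top\Lambda x+O(\langle x\rangle))$. By (5), the middle one equals $p(x)\exp(O(\langle x\rangle))$. Thus $|u|\le C\langle x\rangle$. Together with (5), this bounds $p$ and its first three derivatives.

*Step 3.* We use Bernstein's method, which applies the maximum principle to the squared gradient. With $A=\Lambda x+g$ and $V=\Lambda x\cdot g$, equation (3) becomes

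$$\Delta u+|\nabla u|^2-A\cdot\nabla u+V=0.$$

Put $w=|\nabla u|^2$ and $\mathcal L=\Delta+(2\nabla u-A)\cdot\nabla$. Then

$$\mathcal Lu=w-V,\qquad \mathcal L\,\partial_ju=\partial_jA\cdot\nabla u-\partial_jV.$$

Let $R\ge1$ and work on the ball $|x|\le2R$. There $|\nabla A|\le C$, while $|V|$, $|\nabla V|$, $|u|$ and $|2\nabla u-A|$ are at most $CR$. Hence

$$\mathcal Lw\ge2|\nabla^2u|^2-Cw-CR\sqrt w.$$

Choose a smooth $\zeta$ with values in $[0,1]$ that equals one for $|x|\le R$, vanishes for $|x|\ge2R$, and has $|\nabla^j\zeta|\le CR^{-j}$ for $j=1,2$. Then $|\mathcal L\zeta^2|\le C$ and

$$|2\nabla\zeta^2\cdot\nabla w|\le2\zeta^2|\nabla^2u|^2+8|\nabla\zeta|^2w.$$

It follows that $\mathcal L(\zeta^2w)\ge-C_1w-C_1R\sqrt w$ for a constant $C_1$.

Let $F=\zeta^2w+2C_1R^{1/3}u$, and let $x_*$ maximize $F$ over the ball. If $|x_*|=2R$, then $F(x_*)\le CR^{4/3}$. Otherwise, at $x_*$,

$$0\ge\mathcal LF\ge C_1R^{1/3}w-C_1R\sqrt w-CR^{4/3}.$$

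This gives $w(x_*)\le CR^{4/3}$, and again $F(x_*)\le CR^{4/3}$. For $|x|\le R$ we conclude that $w(x)\le F(x_*)+2C_1R^{1/3}|u(x)|\le CR^{4/3}$. ∎

The difference of two drifts is a vector field of the form

$$f_i(x)=a_ix_i+h_i(x),\qquad h_i\text{ not depending on }x_i. \tag{6}$$

If $b$ is replaced by $b+f$, the left side of (3) becomes $p\,Df$, where

$$Df=-\frac{\mathrm{div}(pf)}p=\sum_i\lambda_ix_if_i-\sum_ia_i-f\cdot\nabla u. \tag{7}$$

We therefore want to bound $f$ in terms of $Df$.

For $R\ge1$ let $K=[-R,R]^d$. On $[-R,R]$, let $\chi(t)$ be the positive multiple of $\cos^{2\ell}(\pi t/2R)$ with $\int\chi^2=1$. Let $\mu(x)=\prod_j\chi(x_j)^2$, a product density on $K$. From now on $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ refer to $L^2(\mu)$, and $v=\int x_1^2\mu$.

Let $\mathcal F$ be the space of fields (6) in which each $h_i\in L^2(\mu)$ depends only on the coordinates in $P_i$. For $f\in\mathcal F$ define

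$$T_if=a_i(x_i^2-v)+x_ih_i,\qquad Tf=\sum_iT_if.$$

Unlike $D$, the map $T$ does not involve the unknown drift.

**Theorem 2 (Orthogonal subspaces).** *The subspaces $T_1\mathcal F,\dots,T_d\mathcal F$ of $L^2(\mu)$ are mutually orthogonal if and only if $\mathfrak G$ is oriented. In that case there is a constant $R_0$ such that, for all $R\ge R_0$, $b\in\Theta_{\rm all}$ and $f\in\mathcal F$,*

$$\langle Df,Tf\rangle_\mu\ge2\|f\|_\mu^2,\qquad \|Df\|_\mu+\|Tf\|_\mu\le CR\|f\|_\mu. \tag{8}$$

*Proof.* If $j\in P_i$ and $i\in P_j$, then $x_ix_j$ belongs to both $T_i\mathcal F$ and $T_j\mathcal F$, so they are not orthogonal.

Now suppose that $\mathfrak G$ is oriented. Every element of $T_i\mathcal F$ has mean zero in $x_i$ when the other coordinates are held fixed. Given $i\ne j$, we may assume by symmetry that $i\notin P_j$. Elements of $T_j\mathcal F$ then do not depend on $x_i$, and integrating in $x_i$ first proves orthogonality. Each subspace is also orthogonal to the constants.

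Because $\chi$ is even,

$$\|f_i\|_\mu^2=a_i^2v+\|h_i\|_\mu^2,\qquad \|T_if\|_\mu^2=a_i^2\,\mathrm{Var}_\mu(x_i^2)+v\|h_i\|_\mu^2.$$

The law of $x_i/R$ under $\mu$ does not depend on $R$. Hence $cR\|f_i\|_\mu\le\|T_if\|_\mu\le CR\|f_i\|_\mu$. By (7),

$$Df=\sum_i\lambda_iT_if+\sum_ia_i(\lambda_iv-1)-f\cdot\nabla u.$$

The middle term is constant, and $|\nabla u|\le CR^{2/3}$ on $K$ by Theorem 1. Orthogonality now gives

$$\langle Df,Tf\rangle_\mu\ge\lambda_-\sum_i\|T_if\|_\mu^2-CR^{2/3}\|f\|_\mu\|Tf\|_\mu\ge(cR^2-CR^{5/3})\|f\|_\mu^2.$$

This proves the first inequality for large $R$. The second follows from the same expression for $Df$ and $|a_i|\le v^{-1/2}\|f\|_\mu$. ∎

**Example 1.** Take $a=0$. For the cycle $1\to2\to3\to1$, the leading part of $Df$ is

$$\lambda_1x_1h_1(x_3)+\lambda_2x_2h_2(x_1)+\lambda_3x_3h_3(x_2).$$

In the product of any two summands, some coordinate appears only as a linear factor, so the summands are orthogonal. For the cycle $1\to2\to1$, the leading part is $\lambda_1x_1h_1(x_2)+\lambda_2x_2h_2(x_1)$. It vanishes when $h_1=\varepsilon\lambda_2x_2$ and $h_2=-\varepsilon\lambda_1x_1$. A bounded field can agree with this one out to radius $R$ only if $\varepsilon=O(1/R)$. A sample of size $n$ reaches $R\asymp\sqrt{\log n}$, which suggests the second rate in (2).

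## 3 Algorithms

We give one algorithm for oriented families and one that uses no information about the graph. Both use the Gaussian kernel density estimate $\hat p_\eta$, the average of the $N(X^{(t)},\eta^2I)$ densities. Neither solves a differential equation.

### 3.1 Previous Work

Stationarity implies

$$\mathbb E[\Delta\phi(X)+b(X)\cdot\nabla\phi(X)]=0\qquad\text{for all }\phi\in C_c^2(\mathbb R^d). \tag{9}$$

Estimation from these moment conditions goes back to Hansen and Scheinkman (1995). Lorch et al. (2024) and Bleile et al. (2026) build kernel objectives from them.

Schwank and Drton (2026a) solve the conditions one vertex at a time along a topological order, so each estimate inherits the errors of earlier ones. Their model is broader than ours in allowing unbounded interactions, general dependence of $b_i$ on $x_i$, and state-dependent noise. It is narrower in requiring a known acyclic graph. We solve for all vertices at once. The form of our estimator is that of a series instrumental-variable estimator (Newey and Powell, 2003), and Theorem 2 supplies the instruments.

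The role of two-cycles was discovered for linear drifts by Dettling et al. (2023). Garcez Vicente and Salehkaleybar (2026) give identifiability conditions for linear models that contain them, and Améndola et al. (2025) describe which acyclic graphs give the same linear model. Our logarithmic lower bound truncates the simplest such equivalence. Zweig et al. (2025) and Salehkaleybar (2026) obtain identifiability from interventions, which we do not have.

The orthogonality argument in Theorem 2 is the one behind the decomposition of Hoeffding (1948). Recovering a parameter from extreme values of a variable is known in econometrics as identification at infinity, and is associated with slow rates (Chamberlain, 1986; Khan and Tamer, 2010).

### 3.2 Algorithm for Oriented Families

Fix $R=\max(R_0,2q)$, which is a constant. The function $\chi$ is a trigonometric polynomial of period $2R$ and degree $\ell$. Extend $\tau_0=\chi$ to an orthonormal basis $\tau_0,\dots,\tau_{2\ell}$, in $L^2[-R,R]$, of the real trigonometric polynomials of degree at most $\ell$. For $j>\ell$ put

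$$\tau_{2j-1}(t)=R^{-1/2}\cos(j\pi t/R),\qquad \tau_{2j}(t)=R^{-1/2}\sin(j\pi t/R).$$

For $m\ge\ell$ and $\nu\in\{0,\dots,2m\}^d$, let

$$e_\nu(x)=\prod_{j=1}^d\frac{\tau_{\nu_j}(x_j)}{\chi(x_j)}.$$

These functions are orthonormal in $L^2(\mu)$, and $e_\nu$ depends only on the coordinates in $\mathrm{supp}\,\nu$. Let $\psi_1,\dots,\psi_N$ list the fields

$$v^{-1/2}x_i\mathbf e_i\quad(i\in[d]),\qquad e_\nu\mathbf e_i\quad(i\in[d],\ \mathrm{supp}\,\nu\subseteq P_i,\ |\mathrm{supp}\,\nu|\le k).$$

They form an orthonormal basis of a subspace $\mathcal F_m\subset\mathcal F$, and $N\le Cm^k$. The fields $\psi_\alpha$ and the test functions below are set to zero outside the interior of $K$.

> **Algorithm 1: Orthogonal moment estimation.**
>
> **Data:** the sample, the sets $P_i$, the in-degree $k$, a degree $m$ and a bandwidth $\eta$.
>
> **Result:** an estimate $\hat b$ on $Q$.
>
> 1. Compute $\hat p=\hat p_\eta$ from the first half of the sample. Let $\hat{\mathbb E}$ denote the average over the second half.
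> 2. Form the test functions $\phi_\alpha=(\mu/\hat p)\,T\psi_\alpha$ for $\alpha\in[N]$.
> 3. Compute $\hat M_{\alpha\beta}=\hat{\mathbb E}[\psi_\beta\cdot\nabla\phi_\alpha]$ and $\hat y_\alpha=-\hat{\mathbb E}[\Delta\phi_\alpha]$.
> 4. Solve $\hat M\hat\theta=\hat y$. If $\hat M$ is singular, set $\hat\theta=0$.
> 5. Return $\sum_\beta\hat\theta_\beta\psi_\beta$, with each coordinate clipped at $\pm(B+\lambda_+q)$.

**Theorem 3.** *Let $\mathfrak G$ be oriented. With $m=\lceil n^{1/(2s+k+4)}\rceil$ and a sufficiently small constant $\eta$, Algorithm 1 satisfies*

$$\sup_{b\in\Theta(\mathfrak G)}\mathbb E\,\|\hat b-b\|_{L^2(Q)}\le Cn^{-s/(2s+k+4)}.$$

The first step estimates a density in $d$ dimensions, yet $d$ does not appear in the exponent. The moment conditions (9) hold for every choice of $\hat p$, and $\hat p$ only needs a small constant relative error to keep the linear system well conditioned.

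### 3.3 Algorithm for Arbitrary Families

Without orientation, (8) can fail on every cube. We instead fit (3) on a region that grows with $n$.

> **Algorithm 2: Minimum residual estimation.**
>
> **Data:** the sample.
>
> **Result:** an estimate $\hat b\in\Theta_{\rm all}$.
>
> 1. Compute $\hat p=\hat p_\eta$ with $\eta=n^{-1/(4d+12)}$.
> 2. Define $J(b')=\sup_{|x|\le\log n}|\Delta\hat p-\mathrm{div}(b'\hat p)|$.
> 3. Return $\hat b\in\Theta_{\rm all}$ with $J(\hat b)\le\inf_{\Theta_{\rm all}}J+\eta$.

Both $J$ and $\Theta_{\rm all}$ are convex. To make $\hat b$ measurable, take the first admissible element of a fixed sequence that is dense in $\Theta_{\rm all}$ for locally uniform convergence of $(\Lambda,g)$.

**Theorem 4.** *Algorithm 2 satisfies*

$$\sup_{b\in\Theta_{\rm all}}\mathbb E\,\sup_{x\in\mathbb R^d}\frac{|\hat b(x)-b(x)|}{\langle x\rangle}\le\frac C{\sqrt{\log n}}.$$

One application of Theorem 1 at radius $\sqrt{\log n}$ would give an error of order $(\log n)^{-1/6}$ on $Q$. The proof reaches the exponent $1/2$ by passing the bound inward through a sequence of scales, with losses that are summable.

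## 4 Lower Bounds

**Theorem 5.**

(a) *For every family $\mathfrak G$ with in-degree $k\ge1$, we have $\mathcal R_n(\mathfrak G)\ge cn^{-s/(2s+k+4)}$.*

(b) *If $\mathfrak G$ is not oriented, then $\mathcal R_n(\mathfrak G)\ge c(\log n)^{-1/2}$.*

The rate in (a) is slower than the regression rate $n^{-s/(2s+k)}$ because a child averages its input over the recent path of its parents. This averaging smooths the interaction by two derivatives. Part (b) holds even when every candidate graph is acyclic, and no amount of smoothness improves it.

Theorems 3, 4 and 5 together prove (2).

## 5 Applications

We first evaluate (2) for several kinds of prior knowledge. In each row $k\ge1$ bounds the in-degree and is attained.

| What is known about the graph | Minimax rate |
|---|---|
| A given acyclic graph, of any depth | $n^{-s/(2s+k+4)}$ |
| A given cyclic graph with no two-cycle | $n^{-s/(2s+k+4)}$ |
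| Only a causal order, and $k$ | $n^{-s/(2s+k+4)}$ |
| A given graph with a two-cycle | $(\log n)^{-1/2}$ |
| Everything except the direction of one edge | $(\log n)^{-1/2}$ |
| Nothing | $(\log n)^{-1/2}$ |

Within our model, this answers the question of Schwank and Drton (2026b) about partial knowledge. Consistency requires no knowledge of the graph. A polynomial rate requires exactly that one direction be excluded for each pair.

Our second application is graph recovery. Define the *strength* of $j\to i$, for $j\ne i$, as the $L^2(Q)$ distance from $b_i$ to the functions that do not depend on $x_j$. Consider the drifts in $\Theta(\mathfrak G)$ whose strengths all lie in $\{0\}\cup[\varepsilon,\infty)$. Let $n_*(\varepsilon)$ be the smallest sample size at which some procedure finds the set of edges of positive strength, with probability at least $0.9$, for each such drift.

**Corollary 1.** *For all sufficiently small $\varepsilon$, we have $n_*(\varepsilon)\le C\varepsilon^{-(2s+k+4)/s}$ if $\mathfrak G$ is oriented. Otherwise,*

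$$e^{c/\varepsilon^2}\le n_*(\varepsilon)\le e^{C/\varepsilon^2}.$$

*Proof.* Strength is a 1-Lipschitz function of $b\in L^2(Q)$. Thresholding the strengths of $\hat b$ at $\varepsilon/2$ therefore succeeds when $\|\hat b-b\|_{L^2(Q)}<\varepsilon/2$. The upper bounds follow from Theorems 3 and 4 and Markov's inequality.

The proof of Theorem 5(b) constructs two drifts, each with one edge of strength at least $c(\log n)^{-1/2}$. The two edges point in opposite directions, and the laws of the two samples are within $C/n$ in total variation. Taking $n=\lceil e^{c'/\varepsilon^2}\rceil$ with $c'$ small gives the lower bound. ∎

## 6 Discussion

For linear drifts, two-cycles mark the boundary of global identifiability. For bounded nonlinear interactions every graph permits consistent estimation, and the same boundary separates polynomial from exponential sample complexity. In the oriented case the estimator uses the law on a fixed cube. Otherwise, in the worst case, the information lies in the most extreme observations.

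Our results concern rates at fixed $d$. The constants in the upper bounds involve the reciprocal of the density on a large region, and can be exponential or worse in $d$ and $B$. We do not claim that the algorithms are practical in high dimension. The logarithmic lower bound comes from weak interactions that are linear over a wide range, so smaller classes may admit faster rates.

The proofs use known noise levels and linear dependence of $b_i$ on $x_i$. The rates under unknown noise levels or general self-regulation remain open.

## Appendix A: Proofs of Theorem 3, Theorem 4, and Theorem 5

We begin with a crude bound for the density estimate.

**Lemma 1.** *Let $b\in\Theta_{\rm all}$ and $n^{-1/(4d+12)}\le\eta\le1$. With probability at least $1-C/n$,*

$$|\nabla^j(\hat p_\eta-p)(x)|\le C\eta\qquad\text{for all }|x|\le n\text{ and }j=0,1,2.$$

*Proof.* By Theorem 1, the derivatives of $p$ of order at most two are $C$-Lipschitz, so the bias is at most $C\eta$. Each corresponding derivative of $\hat p_\eta(x)$ is an average of independent variables bounded by $C\eta^{-d-2}$. By Hoeffding's inequality, it deviates from its mean by more than $\eta$ with probability at most $2\exp(-cn\eta^{2d+6})\le2e^{-c\sqrt n}$. These derivatives are Lipschitz with constant $C\eta^{-d-3}\le Cn$. A union bound over an $n^{-2}$-net of the ball finishes the proof. ∎

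We also use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $S_t$ be independent centered $N\times N$ matrices with $\|S_t\|_{\rm op}\le L$. If $\sum_t\mathbb ES_tS_t^\top$ and $\sum_t\mathbb ES_t^\top S_t$ have operator norm at most $\sigma^2$, then

$$\Pr\Big(\big\|\textstyle\sum_tS_t\big\|_{\rm op}\ge z\Big)\le2N\exp\Big(-\frac{z^2/2}{\sigma^2+Lz/3}\Big). \tag{10}$$

### Proof of Theorem 3

Recall that $R$ is a constant. By Theorem 1, $p\ge c$ on $K$. Let $\varepsilon_0$ be a small constant, chosen below. By Lemma 1 we can fix $\eta$ so that, with probability at least $1-C/n$,

$$\sup_K|p/\hat p-1|\le\varepsilon_0,\qquad \|1/\hat p\|_{C^2(K)}\le C. \tag{11}$$

Condition on a first half-sample for which (11) holds.

**Approximation.** Suppose that $g_i$ depends only on the coordinates in $S\subseteq P_i$, where $|S|\le k$. The function $\chi$ vanishes to order $2\ell>s$ at $\pm R$. Hence $g_i\prod_{j\in S}\chi(x_j)$ extends from $[-R,R]^S$ to a periodic function with $C^s$ norm at most $C$.

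By Jackson's theorem (Timan, 1963), such a function is uniformly within $Cm^{-s}$ of a trigonometric polynomial of degree at most $m$ in each variable. Dividing by $\prod_{j\in S}\chi(x_j)$ gives a combination of the $e_\nu$ with $\mathrm{supp}\,\nu\subseteq S$ that is within $Cm^{-s}$ of $g_i$ in $L^2(\mu)$. The orthogonal projection $\bar b=\sum_\beta\bar\theta_\beta\psi_\beta$ of $b$ onto $\mathcal F_m$ therefore satisfies

$$\|\bar b-b\|_\mu\le Cm^{-s},\qquad \|\bar b\|_\mu\le C. \tag{12}$$

**Size of the test functions.** For $f\in\mathcal F_m$ write $\phi_f=(\mu/\hat p)Tf=(\sqrt\mu/\hat p)\,w_f$, where

$$w_f=\sqrt\mu\,Tf=\sum_ix_i\,(\sqrt\mu\,h_i)+\sqrt\mu\sum_ia_i(x_i^2-v).$$

Each $\sqrt\mu\,h_i$ is a trigonometric polynomial of degree at most $m$ in each variable, with $L^2(K)$ norm $\|h_i\|_\mu$. Parseval's identity gives

$$\|w_f\|_{L^2(K)}+\|\nabla w_f\|_{L^2(K)}\le Cm\|f\|_\mu.$$

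For a basis element we also have $\sup_K|\nabla^jw_{\psi_\alpha}|\le Cm^j$ for $j\le2$. Since $\chi$ vanishes to order at least four at $\pm R$, every $\phi_f$ belongs to $C_c^2(\mathbb R^d)$.

Put $\chi_{-j}=\prod_{l\ne j}\chi(x_l)$. By (11),

$$|\partial_j\phi_f|\le C\chi_{-j}\,(|w_f|+|\nabla w_f|).$$

The factor $\chi_{-j}$ cancels the denominators in the basis, so $|\chi_{-j}(\psi_\beta)_j|\le C$. For any $f\in\mathcal F$ we have $\|\chi_{-j}f_j\|_{L^2(K)}\le C\|f\|_\mu$, because $h_j$ does not depend on $x_j$. Using $p\le C$, we obtain

$$|\Delta\phi_\alpha|\le Cm^2,\qquad |\psi_\beta\cdot\nabla\phi_\alpha|\le Cm, \tag{13}$$

$$\mathbb E(f\cdot\nabla\phi_\alpha)^2\le Cm^2\|f\|_\mu^2\ \ (f\in\mathcal F),\qquad \mathbb E(\psi_\beta\cdot\nabla\phi_f)^2\le Cm^2\|f\|_\mu^2\ \ (f\in\mathcal F_m). \tag{14}$$

**The population matrix.** Let $f\in\mathcal F$. Integrating $pf_j\partial_j\phi_\alpha$ by parts in $x_j$ and summing over $j$ gives

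$$\mathbb E[f\cdot\nabla\phi_\alpha]=\langle(p/\hat p)\,Df,\,T\psi_\alpha\rangle_\mu. \tag{15}$$

Let $M=\mathbb E\hat M$. For $\theta\in\mathbb R^N$ put $f_\theta=\sum_\beta\theta_\beta\psi_\beta$, so that $\|f_\theta\|_\mu=|\theta|$. By (8), (11) and (15),

$$\theta^\top M\theta=\langle(p/\hat p)\,Df_\theta,\,Tf_\theta\rangle_\mu\ge(2-C\varepsilon_0)|\theta|^2.$$

The constant here comes only from (8). Choose $\varepsilon_0$ so that $C\varepsilon_0\le1$. Then the smallest singular value of $M$ is at least one.

**The empirical matrix.** Let $H$ be the matrix with entries $(\psi_\beta\cdot\nabla\phi_\alpha)(X)$ for one observation $X$. By (13), $\|H\|_{\rm op}\le CNm$. By (14),

$$\mathbb E|H\theta|^2=\sum_\alpha\mathbb E(f_\theta\cdot\nabla\phi_\alpha)^2\le CNm^2|\theta|^2,$$

$$\mathbb E|H^\top\theta|^2=\sum_\beta\mathbb E(\psi_\beta\cdot\nabla\phi_{f_\theta})^2\le CNm^2|\theta|^2.$$

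Apply (10) to independent copies of $H-M$. Since $Nm^2\le Cm^{k+2}$ is smaller than $n$ by a positive power of $n$,

$$\Pr\big(\|\hat M-M\|_{\rm op}>\tfrac12\big)\le2N\exp\big(-cn/(Nm^2)\big)\le C/n.$$

Outside this event, $\|\hat M^{-1}\|_{\rm op}\le2$.

**Bias and variance.** Let $\xi\in\mathbb R^N$ have entries $\xi_\alpha=\Delta\phi_\alpha+\bar b\cdot\nabla\phi_\alpha$. Then $\hat M(\hat\theta-\bar\theta)=-\hat{\mathbb E}\xi$ whenever $\hat M$ is invertible. By (9) and (15),

$$\theta\cdot\mathbb E\xi=\langle(p/\hat p)\,D(\bar b-b),\,Tf_\theta\rangle_\mu\qquad\text{for all }\theta.$$

Thus $|\mathbb E\xi|\le Cm^{-s}$ by (8) and (12). By (12)–(14),

$$\mathbb E|\hat{\mathbb E}\xi-\mathbb E\xi|^2\le CNm^4/n.$$

Finally, $\mu\ge c$ on $Q$. Clipping does not increase the error on $Q$, and it bounds the loss by $C$ on the exceptional events. Hence

$$\mathbb E\|\hat b-b\|_{L^2(Q)}\le C\Big(m^{-s}+\sqrt{m^{k+4}/n}+1/n\Big)\le Cn^{-s/(2s+k+4)}.\qquad∎$$

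The proof of Theorem 4 rests on a deterministic stability estimate. In the rest of the Appendix, $R$ is again a free parameter.

**Lemma 2.** *Let $b\in\Theta_{\rm all}$, and let $f$ have the form (6) with $|a_i|\le\lambda_+$ and $|h_i|\le2B$. If $R$ exceeds a sufficiently large constant and $|Df(x)|\le1/R$ whenever $\|x\|_1\le2R$, then*

$$|f(x)|\le C\langle x\rangle/R\qquad\text{for all }x\in\mathbb R^d.$$

*Proof.* Put $H_i=\lambda_ih_i$. By (7),

$$Df=\sum_ja_j(\lambda_jx_j^2-1)+\sum_jx_jH_j-f\cdot\nabla u. \tag{16}$$

At $x=R\mathbf e_i$ we have $|f|\le|a_i|R+C$ and $|\nabla u|\le CR^{2/3}$. So (16) gives $|a_i|(\lambda_-R^2-CR^{5/3})\le CR$, and therefore $|a_i|\le C/R$.

Let $1\le t\le R$, and let $y$ satisfy $y_i=0$ and $\|y\|_1\le t$. Put $x^\pm=y\pm t\mathbf e_i$ and $S=\max_{j,\pm}|H_j(x^\pm)|$. Subtract (16) at $x^-$ from (16) at $x^+$.

- The first sum cancels.
- In the second sum, the term $j=i$ contributes $2tH_i(y)$. The other terms contribute at most $2\|y\|_1S$ in absolute value.
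- The last term contributes at most $Ct^{2/3}(S+t/R)$ in absolute value, by Theorem 1.

Dividing by $2t$, we obtain a constant $C_2\ge1$ such that

$$|H_i(y)|\le\big(\|y\|_1+C_2t^{2/3}\big)\frac St+C_2\frac{t^{2/3}}R. \tag{17}$$

For $r>0$ define

$$\Gamma(r)=\max_i\sup_{y\in\mathbb R^d}\frac{|H_i(y)|}{r+\|y\|_1}.$$

This quantity is finite and nonincreasing in $r$. Since $H_i$ does not depend on $y_i$, the supremum may be restricted to $y_i=0$.

Take $t=R$ in (17) and use $S\le C$. This gives $|H_i(y)|\le C(\|y\|_1+R^{2/3})/R$ for $\|y\|_1\le R$. The same bound holds for $\|y\|_1>R$ because $H_i$ is bounded. Thus

$$\Gamma(R^{2/3})\le C/R. \tag{18}$$

Let $r_*=(2C_2)^6$. We claim that

$$\Gamma(r/2)\le(1+2r^{-1/8})\,\Gamma(r)+2C_2r^{-1/6}/R\qquad\text{for }r_*\le r\le R^{2/3}. \tag{19}$$

Fix $i$ and $y$ with $y_i=0$. If $\|y\|_1>r^{9/8}$, then $r+\|y\|_1\le(1+r^{-1/8})(r/2+\|y\|_1)$, which is enough. If $\|y\|_1\le r^{9/8}$, apply (17) with $t=r^{5/4}\le R$. In this case

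$$\frac St\le\Gamma(r)\,\frac{r+r^{9/8}+t}t\le(1+2r^{-1/8})\,\Gamma(r),\qquad C_2t^{2/3}=C_2r^{5/6}\le r/2.$$

Dividing (17) by $r/2+\|y\|_1$ proves (19).

Start from (18) and apply (19) at $r=R^{2/3},R^{2/3}/2,\dots$ for as long as $r\ge r_*$. Along this sequence, $\sum r^{-1/8}$ and $\sum r^{-1/6}$ are geometric sums bounded by a constant. Hence $\Gamma(r_*)\le C/R$. Together with $|a_i|\le C/R$, this proves the lemma. ∎

### Proof of Theorem 4

Work on the event of Lemma 1. For every $b'\in\Theta_{\rm all}$ we have $|b'(x)|\le C\langle x\rangle$, $|\mathrm{div}\,b'|\le C$, and $\Delta p-\mathrm{div}(b'p)=p\,D(b'-b)$. Therefore

$$\big|\Delta\hat p-\mathrm{div}(b'\hat p)-p\,D(b'-b)\big|\le C\eta\log n\qquad\text{for }|x|\le\log n.$$

Taking $b'=b$ gives $J(b)\le C\eta\log n$, so $J(\hat b)\le C\eta\log n$. Taking $b'=\hat b$ then gives $p\,|D(\hat b-b)|\le C\eta\log n$ on the same ball.

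By Theorem 1 there is a constant $C_3$ such that $p\ge e^{-C_3R^2}$ on $\{\|x\|_1\le2R\}$ for all $R\ge1$. Choose $R$ so that $e^{-C_3R^2}=\sqrt\eta$. Then $R\asymp\sqrt{\log n}$. For large $n$ we have $2R\le\log n$, and

$$|D(\hat b-b)|\le C\sqrt\eta\,\log n\le1/R\qquad\text{for }\|x\|_1\le2R.$$

Lemma 2 yields $|\hat b(x)-b(x)|\le C\langle x\rangle/\sqrt{\log n}$ everywhere. Off the event of Lemma 1, which fails with probability at most $C/n$, the loss is at most $C$. ∎

### Proof of Theorem 5

Write $\lambda=\lambda_-$.

**Part (a).** Choose a vertex $i$ whose parent set $S$ in some member of $\mathfrak G$ has size $k$. Set $\Lambda=\lambda I$ and $g_j=0$ for $j\ne i$. The coordinates other than $i$ are then independent Ornstein–Uhlenbeck processes. Those in $S$ have generator $\mathcal A=\Delta-\lambda x\cdot\nabla$ on $\mathbb R^S$.

*The alternatives.* Let $m=\lceil n^{1/(2s+k+4)}\rceil$. Split $[-q,q]^S$ into $m^k$ equal cubes with centers $z_l$, and fix a nonzero $\varphi\in C_c^\infty((-q,q)^S)$. For $\omega\in\{0,1\}^{m^k}$ and a small constant $\delta$, put

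$$w_\omega(x)=\delta m^{-s-2}\sum_l\omega_l\,\varphi(m(x-z_l)),\qquad g_i=g_\omega:=(\lambda-\mathcal A)w_\omega.$$

Derivatives of $g_\omega$ of order $j\le\ell$ are bounded by $C\delta m^{j-s}$. Hence $\|g_\omega\|_{C^s}\le C\delta\le B$, and the resulting drift $b_\omega$ lies in $\Theta(\mathfrak G)$.

On a cube with $\omega_l=1$,

$$g_\omega(x)=-\delta m^{-s}\big[(\Delta\varphi)(m(x-z_l))+O(1/m)\big],$$

and $\Delta\varphi\not\equiv0$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides the zero word and at least $2^{m^k/8}$ other words, with pairwise Hamming distances at least $m^k/8$. The corresponding drifts are $c\delta m^{-s}$ apart in $L^2(Q)$.

*Their divergence.* By (4), $X_i=Z_i+Y_i$ at time zero, and $Z_i\sim N(0,1/\lambda)$ is independent of the paths of all other coordinates. By reversibility, $\tilde X_t=(X_{-t})_S$ is again a stationary Ornstein–Uhlenbeck process, driven by some Brownian motion $\tilde W$. Itô's formula for $e^{-\lambda t}w_\omega(\tilde X_t)$ gives

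$$Y_i=\int_0^\infty e^{-\lambda t}g_\omega(\tilde X_t)\,dt=w_\omega(\tilde X_0)+\sqrt2\int_0^\infty e^{-\lambda t}\nabla w_\omega(\tilde X_t)\cdot d\tilde W_t.$$

Consequently,

$$|Y_i|\le C\delta,\qquad \big|\mathbb E[Y_i\mid\tilde X_0]\big|\le C\delta m^{-s-2},\qquad \mathbb E[Y_i^2\mid\tilde X_0]\le C\delta^2m^{-2s-2}.$$

The density of $\mathbb P_{b_\omega}$ with respect to $\mathbb P_{b_0}=N(0,I/\lambda)$ is

$$\mathbb E\big[\exp(\lambda x_iY_i-\lambda Y_i^2/2)\,\big|\,\tilde X_0=x_S\big].$$

Let $Y_i'$ be a conditionally independent copy of $Y_i$ given $\tilde X_0$. Square the density, integrate in $x_i$, and use $e^z\le1+z+z^2$ for $|z|\le1$. This gives

$$\begin{aligned}\chi^2(\mathbb P_{b_\omega},\mathbb P_{b_0})&=\mathbb Ee^{\lambda Y_iY_i'}-1\\&\le\lambda\,\mathbb E\big(\mathbb E[Y_i\mid\tilde X_0]\big)^2+\lambda^2\,\mathbb E\big(\mathbb E[Y_i^2\mid\tilde X_0]\big)^2\le C\delta^2m^{-2s-4},\end{aligned}$$

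where $\chi^2(\cdot,\cdot)$ denotes the chi-squared divergence. The Kullback–Leibler divergence between the laws of the samples is therefore at most $C\delta^2nm^{-2s-4}\le C\delta^2m^k$.

We apply Theorem 2.5 of Tsybakov (2009). It states that if $L+1\ge3$ hypotheses are $2r$ apart, and each has Kullback–Leibler divergence at most $\frac1{16}\log L$ from the first, then every estimator has error at least $r$ with probability bounded below by an absolute constant, under one of them. For small $\delta$ these conditions hold with $r=c\delta m^{-s}$. This proves (a).

**Part (b).** After relabeling, some member of $\mathfrak G$ contains $1\to2$ and some member contains $2\to1$. All other coordinates will have drift $-\lambda x_j$ and can be ignored.

*A symmetric Gaussian law.* For $0<\rho<1/2$, set

$$\varepsilon=\frac{2\lambda\rho}{1-\rho^2},\qquad \lambda'=\lambda\,\frac{1+\rho^2}{1-\rho^2}.$$

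The linear drift $(-\lambda x_1,\ \varepsilon x_1-\lambda'x_2)$ has a centered Gaussian invariant law $\mathbb Q$. Its covariance solves

$$\lambda\Sigma_{11}=1,\qquad (\lambda+\lambda')\Sigma_{12}=\varepsilon\Sigma_{11},\qquad \lambda'\Sigma_{22}=1+\varepsilon\Sigma_{12}.$$

Thus $\Sigma_{11}=\Sigma_{22}=1/\lambda$ and $\Sigma_{12}=\rho/\lambda$. In particular, $\mathbb Q$ is unchanged when the two coordinates are exchanged.

*Truncation.* Fix $\kappa\in C_c^\infty(\mathbb R)$ with $\kappa(t)=t$ for $|t|\le1$. Let $R=2\sqrt{(\log n)/\lambda}$ and $\rho=\delta/R$, and define

$$b(x)=\big(-\lambda x_1,\ g_2(x_1)-\lambda'x_2\big),\qquad g_2(t)=\varepsilon R\,\kappa(t/R).$$

For small $\delta$ and large $n$, we have $\|g_2\|_{C^s}\le C\delta\le B$ and $\lambda'\le\lambda_+$. Let $b'$ be obtained from $b$ by exchanging the roles of the two coordinates. Both drifts lie in $\Theta(\mathfrak G)$.

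Apply (4) to $b$ and to the linear drift, using the same path of the first coordinate. Given that path, the second coordinate is Gaussian with variance $1/\lambda'$ in both models. The two conditional means differ by

$$\int_{-\infty}^0e^{\lambda't}\big[g_2((X_t)_1)-\varepsilon(X_t)_1\big]\,dt.$$

The total variation distance between two such Gaussian laws is at most $\sqrt{\lambda'}$ times the distance between their means. With $U\sim N(0,1/\lambda)$, it follows that

$$\mathrm{TV}(\mathbb P_b,\mathbb Q)\le C\,\mathbb E\big[|U|\,1_{\{|U|>R\}}\big]\le Ce^{-\lambda R^2/2}=Cn^{-2}.$$

The same bound holds for $b'$, by the symmetry of $\mathbb Q$. Hence $\mathrm{TV}(\mathbb P_b^{\otimes n},\mathbb P_{b'}^{\otimes n})\le C/n$.

On $Q$ we have $b_2-b_2'=\varepsilon x_1-(\lambda'-\lambda)x_2$, so

$$\|b-b'\|_{L^2(Q)}\ge c\varepsilon\ge c(\log n)^{-1/2}.$$

The single edge of each drift also has strength at least $c\varepsilon$. Every test between $b$ and $b'$ errs with probability at least $(1-C/n)/2$ under one of them. Applying this to the test that selects the drift nearer to $\hat b$ proves (b). ∎

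*Remark 2.* If one candidate graph contains both $1\to2$ and $2\to1$, then part (b) holds even when $\Lambda$ is known. Compare $g=0$ with

$$g_1=\delta\lambda_2\kappa(x_2/R),\qquad g_2=-\delta\lambda_1\kappa(x_1/R).$$

For the latter drift, $\Lambda x\cdot g$ vanishes when $|x_1|,|x_2|\le R$. Stationarity applied to $u$ gives $\mathbb E|\nabla u|^2=\mathbb E[g\cdot\nabla u]$, and $\mathrm{div}\,g=0$ gives $\mathbb E[g\cdot\nabla u]=\mathbb E[\Lambda X\cdot g]$. Theorem 1 and (5) justify both integrations by parts. The Gaussian logarithmic Sobolev inequality (Gross, 1975) then yields

$$\mathrm{KL}\big(\mathbb P_b,N(0,\Lambda^{-1})\big)\le\frac{\mathbb E|\nabla u|^2}{2\lambda_-}\le Ce^{-cR^2}.$$

The two drifts are $c/R$ apart in $L^2(Q)$. Taking $R=C\sqrt{\log n}$ and applying Pinsker's inequality completes the argument.
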